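\documentclass{amsart}
\usepackage{amsmath,amssymb,graphicx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\newcommand{\new}{\text{\reflectbox{\textsf{N}}}}
\newcommand{\DN}{\ensuremath{\lambda^{\Pi\new}}}
\newcommand{\SB}[1]{[\![#1]\!]}
\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\Aa}{\mathsf{a}}
\newcommand{\Ab}{\mathsf{b}}
\newcommand{\Ac}{\mathsf{c}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\main}{\mathrm{main}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\false}{\mathit{ff}}

\begin{document}

\title[Embedding a dependent nominal type theory in LF]
{A full and faithful embedding of the dependent nominal type theory
\DN{} in LF}
\author{Claude}
\date{Autonomous unpublished manuscript}

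\keywords{dependent types, nominal abstract syntax, higher-order
abstract syntax, logical relations}

\begin{abstract}
Cheney's type theory \DN{} adds names and dependent name-abstraction
types to LF in order to express judgments, such as inequality of
names, that have no direct LF encoding. We show that \DN{}, without
its optional recursion and name-comparison operators, embeds in plain
LF. Every signature becomes an LF signature and every type a finite LF
telescope. In contexts without names, to which all judgments reduce,
the translation is a bijection on $\beta\eta$-classes and commutes
with substitution. It is given by a logical relation with two worlds
whose proofs are unique. We also prove that observational equivalence
is undecidable in the simply-typed fragment of \DN{}. It follows that
this fragment has no computable embedding of the same kind in the
simply-typed lambda-calculus with one base type and finitely many (at
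least two) ground constants.
\end{abstract}

\maketitle

\section{Introduction}

Higher-order abstract syntax, as used in LF~\cite{hhp}, represents
object variables by variables of the framework. Nominal abstract
syntax~\cite{gp} represents them by names. Two variables can be
identified by a substitution, whereas two names cannot. A nominal
specification can therefore have a rule that applies only to distinct
names.

Cheney~\cite{cheney} isolated this difference in \DN{}, an extension
of LF by a type $\new\Aa{:}\alpha.B$ whose inhabitants may be applied
only to fresh names. He observed that no binary LF predicate expresses
distinctness of variables in all contexts. He also left open how
nominal and higher-order techniques are related and how their
expressiveness compares. Particular nominal judgments can be
reprogrammed in LF, and there are general translations for several
first-order nominal languages. These results do not tell us whether
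the nominal \emph{framework}, with its higher types, proof terms and
substitution, is more expressive than LF.

In this article we answer that question: \DN{} embeds fully and
faithfully in LF. Name-abstraction is translated by
$\lambda$-abstraction, concretion by application, and substitution by
substitution. The target needs no proof irrelevance, no numerical tags
and no encoding of contexts as data.

The idea is that freshness can be checked one name at a time. We
\emph{watch} a single name and distinguish objects of level $1$, which
may depend on it, from objects of level $0$, which may not. An
abstraction can be applied to the watched name only if it has level
$0$. Each binder is checked both with and without watching the name
that it binds. This discipline is a logical relation that can be
written as LF types. It holds of exactly the well-formed nominal
objects, and it never has two different proofs.

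\paragraph{Example}
The basic rule for alpha-inequivalence in~\cite{cheney} is
\[
\mathit{dist} : \new\Aa{:}v.\new\Ab{:}v.\
  \mathit{neq}~(\mathit{var}~\Aa)~(\mathit{var}~\Ab).
\]
If we merely replace $\new$ by $\Pi$, then
$\lambda\Aa.\,\mathit{dist}~\Aa~\Aa$ proves that a variable differs
from itself. Our translation makes this replacement and adds four
constants, of types
\[
\Pi\Aa{:}v.\ \Lit_{m}(\Aa)\to\Pi\Ab{:}v.\ \Lit_{m'}(\Ab)\to
\mathit{neq}^{\ell+m+m'}~(\mathit{var}~\Aa)~(\mathit{var}~\Ab)~
(\mathit{dist}~\Aa~\Ab),
\]
one for each triple of natural numbers with $\ell+m+m'\le1$. Here
$\Lit_1$ holds of the watched name, $\Lit_0$ holds of the other names,
and $\mathit{neq}^\ell$ certifies a proof at level $\ell$. No constant
has $m=m'=1$. The spurious proof is therefore rejected when its bound
name is watched.

\paragraph{Contributions}
Our main result (Theorem~\ref{thm:main}) translates every \DN{}
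signature to an LF signature and every type to a finite telescope. In
name-free contexts the translation is bijective on objects up to
definitional equality and commutes with substitution. Judgments with
names in the context are covered by abstracting over them. Adequacy
theorems and unification problems transfer to LF as a consequence. The
result concerns the core calculus of~\cite{cheney}, without recursion,
name-comparison, swapping or local names.

Our second result shows that the relationship changes when dependent
types are removed. Observational equivalence in the simply-typed
fragment of \DN{} is undecidable (Theorem~\ref{thm:undec}), although
this fragment is normalizing and has no operation that compares or
generates names. For the simply-typed lambda-calculus with one base
type and finitely many ground constants the problem is
decidable~\cite{padovani}. We deduce that no computable embedding into
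that calculus, taken with at least two constants, is fully abstract or
full and faithful (Corollary~\ref{cor:sep}).

\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:calc} recalls \DN{}. Section~\ref{sec:emb} defines
the embedding and proves it correct, and Section~\ref{sec:adeq}
applies it to encodings. Section~\ref{sec:simple} treats simple types.
Section~\ref{sec:comp} discusses the scope of the results, and
Section~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}

Levy and Villaret~\cite{lv} reduce nominal unification to higher-order
pattern unification. Dowek and Gabbay~\cite{dg} translate a restricted
permissive-nominal logic to higher-order logic. Gacek~\cite{gacek}
translates $\alpha$Prolog to a logic with the $\nabla$-quantifier, and
Miculan et al.~\cite{msh} translate nominal specifications to type
theory with the axioms of the Theory of Contexts. These source
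languages are first-order, and the last two targets have their own
support for freshness. More recently, Van Muylder et al.~\cite{vnd}
relate a nominal and a higher-order representation of lambda-terms
inside a type theory that already has names. We know of no earlier
full embedding of a nominal type theory in LF.

Adding judgments to rule out unwanted LF objects is an old technique.
Avron et al.~\cite{ahmp} use occurrence predicates, and
Crary~\cite{crary08} numbers the variables. The closest idea to ours
is Crary's encoding of substructural logics~\cite{crary10}, which
checks the use of each bound variable by a separate judgment. There
the checked terms are syntax trees of an object language. Here they
are arbitrary objects of the framework, so the certificates have to
respect its $\beta\eta$-equality.

Logical relations have been expressed within type theory by Bernardy
et al.~\cite{bjp} and by Rabe and Sojakova~\cite{rs}. Lovas and
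Pfenning~\cite{lp} interpret refinement types as predicates in LF with
proof irrelevance. Our clause for $\new$ follows the resource
semantics of the multiplicative implication of bunched
logic~\cite{op}, with resources $0$ and $1$ and with $1+1$ undefined.
What we add is that these two resources suffice for all terms, and
that proof irrelevance is unnecessary.

Section~\ref{sec:simple} starts from a rewriting problem of
Urzyczyn~\cite{urz}. Like him and Dudenhefner~\cite{dud}, we represent
positions in a word by bound variables. From Loader~\cite{loader} and
Dudenhefner we take the use of auxiliary equations to control the
shape of an unknown term. Their equations depend on the absence of
$\eta$. Ours hold modulo $\beta\eta$ and depend on freshness instead.

\section{Dependent nominal type theory and its erasure}\label{sec:calc}

We write $x,y$ for variables, $\Aa,\Ab,\Ac$ for names, $c$ for object
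constants, $\phi$ for type constants and $\alpha$ for name types. The
grammar of \DN{} is:
\[
\begin{array}{rcl}
K &::=& \type\mid\Pi x{:}A.K\\
A,B &::=& \phi\mid A~M\mid\Pi x{:}A.B\mid\alpha\mid\new\Aa{:}\alpha.B\\
M,N &::=& c\mid x\mid\lambda x{:}A.M\mid M~N\mid\Aa\mid
          \ab{\Aa{:}\alpha}M\mid M@\Aa\\
\Gamma &::=& \cdot\mid\Gamma,x{:}A\mid\Gamma\#\Aa{:}\alpha
\end{array}
\]
A signature $\Sigma$ declares the constants and name types. Signatures
and contexts are assumed well-formed throughout. If $\Aa$ is declared
in $\Gamma$, the \emph{restriction} $\Gamma\backslash\Aa$ deletes
$\Aa$ and all later variables, but keeps later names. It is again
well-formed.

The rules are those of LF, including conversion, together with
$\Gamma\vdash\alpha:\type$ and:
\[
\frac{\Gamma\#\Aa{:}\alpha\vdash B:\type}
     {\Gamma\vdash\new\Aa{:}\alpha.B:\type}
\qquad
\frac{\Aa{:}\alpha\in\Gamma}{\Gamma\vdash\Aa:\alpha}
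\]
\[
\frac{\Gamma\#\Aa{:}\alpha\vdash M:B}
     {\Gamma\vdash\ab{\Aa{:}\alpha}M:\new\Aa{:}\alpha.B}
\qquad
\frac{\Aa{:}\alpha\in\Gamma\quad
      \Gamma\backslash\Aa\vdash M:\new\Ab{:}\alpha.B}
     {\Gamma\vdash M@\Aa:B[\Aa/\Ab]}
\]
Definitional equality is the typed congruence generated by $\beta$ and
extensionality for both $\Pi$ and $\new$. The new $\beta$-rule is
$(\ab{\Ab{:}\alpha}M)@\Aa=M[\Aa/\Ab]$. By LF we mean the fragment
without names and name types. ``Equal'' always means definitionally
equal, and ``identical'' means the same up to renaming of bound
identifiers.

The types $\phi~\vec M$ and $\alpha$ are \emph{atomic}. The
\emph{skeleton} $A^-$ is the simple type obtained by dropping indices,
with $(\Pi x{:}A.B)^-=A^-\to B^-$ and
$(\new\Aa{:}\alpha.B)^-=\ab\alpha B^-$. An expression is
\emph{canonical} if it is $\beta$-normal and $\eta$-long, including
its annotations. In particular, a canonical object of atomic type
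consists of a \emph{head} (a constant, variable or name) followed by
canonical arguments and concretions.

We use the following results of Cheney~\cite[Sections 3
and~4]{cheney}, which extend those for LF~\cite{hp,ucb}.

\begin{fact}\label{fact}
Both \DN{} and LF satisfy weakening, substitution, validity,
inversion, and injectivity of $\Pi$ and $\new$. Types in a context or
signature may be replaced by equal types. Equal types have the same
skeleton, and the type of an LF object is unique up to equality. Every
well-formed type or object is equal to exactly one canonical type or
object. A weak head reduction step takes a well-formed object to an
equal one.
\end{fact}

The \emph{erasure} $|{-}|$ regards name types as type constants and
names as variables. It is homomorphic except for the clauses
\[
|\new\Aa{:}\alpha.B|=\Pi\Aa{:}\alpha.|B|,\qquad
|\ab{\Aa{:}\alpha}M|=\lambda\Aa{:}\alpha.|M|,\qquad
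|M@\Aa|=|M|~\Aa .
\]

\begin{lem}[Erasure]\label{lem:erase}\hfill
\begin{enumerate}
\item Erasure takes derivable judgments to derivable LF judgments,
commutes with substitution, and preserves canonical forms.
\item Suppose $\Gamma\vdash M,N:A$, and $|M|$ and $|N|$ are equal in
some LF signature and context that contain $|\Sigma|$ and $|\Gamma|$.
Then $\Gamma\vdash M=N:A$. The same holds for two types in $\Gamma$
that have the same skeleton.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) is by induction. Each rule for $\new$ becomes the
corresponding rule for $\Pi$, after weakening from
$|\Gamma\backslash\Aa|$ to $|\Gamma|$ where necessary.

For (2), by (1) we may take both expressions to be canonical. Their
erasures are then canonical and equal, hence identical. But a
canonical expression can be recovered from its erasure and the
skeletons, by simultaneous induction on types and objects. The
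skeleton of a type determines which of its products are $\new$-types.
The skeleton of the type of an object determines which sort of
abstraction it is, and the skeleton of its annotation. The declaration
of a head or type constant determines which of its arguments are
concretions, and the skeletons of the others.
\end{proof}

It remains to describe the image of erasure within LF.

\section{The embedding}\label{sec:emb}

We need types that remember the difference between $\Pi$ and $\new$
but whose indices are arbitrary LF objects. A \emph{flagged type} is
an expression
\[
A,B::=\phi~\vec P\mid\alpha\mid\Pi x{:}A.B\mid\new\Ab{:}\alpha.B,
\]
where $\vec P$ are LF objects over $|\Sigma|$ and the erasure $|A|$ is
a well-formed LF type. We regard a \DN{} type as flagged by erasing
its indices.

A \emph{marked context} $\Omega$ is a list of variable declarations
$x^m{:}A$, with $A$ flagged, and name declarations $\Ab^m{:}\alpha$,
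such that $|\Omega|$ is a well-formed LF context. Each \emph{mark} $m$
is $0$ or $1$. We write $\Omega(h)$ for the mark of $h$, and give
every constant the mark $0$. In this section $\ell$ and $m$ range over
$\{0,1\}$.

We work with finite lists of LF types and with tuples inhabiting them.
If $L$ is the list $T_1,\dots,T_j$, then $L\to L'$ lists the types
$T_1\to\dots\to T_j\to T'$ for $T'$ in $L'$. Products, abstractions
and applications act on each component. For a flagged type $A$ and an
LF object $P:|A|$, define the list $\SB A_\ell(P)$ of \emph{evidence
types} by:
\[
\begin{array}{rcl}
\SB{\phi~\vec P}_\ell(P) &=& \phi^\ell~\vec P~P\\[2pt]
\SB{\alpha}_\ell(P) &=& \alpha^\ell~P\\[2pt]
\SB{\Pi x{:}A.B}_\ell(P) &=&
   \Pi x{:}|A|.\ \SB A_{\ge\ell}(x)\to\SB B_\ell(P~x)\\[2pt]
\SB{\new\Ab{:}\alpha.B}_\ell(P) &=&
   \bigl(\Pi\Ab{:}\alpha.\ \Lit_m(\Ab)\to
   \SB B_{\ell+m}(P~\Ab)\bigr)_{m\le1-\ell}
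\end{array}
\]
Here $\SB A_{\ge\ell}(P)$ concatenates the lists $\SB A_m(P)$ for
$m\ge\ell$. For $P:\alpha$, the list $\Lit_m(P)$ consists of
$\lit_\alpha^m~P$ followed by $\SB\alpha_{\ge m}(P)$. The last clause
concatenates one \emph{block} for each permitted $m$. Block $1$ is the
one in which $\Ab$ is watched.

The LF signature $\Sigma^*$ and the LF context $\Omega^*$ are obtained
by translating declarations in order:
\[
\begin{array}{lcl}
\alpha:\mathrm{name} &\mapsto& \alpha:\type,\quad
   \alpha^0,\alpha^1,\lit^0_\alpha,\lit^1_\alpha:\alpha\to\type\\
\phi:\Pi\vec x{:}\vec A.\type &\mapsto&
   \phi:\Pi\vec x{:}|\vec A|.\type,\quad
   \phi^0,\phi^1:\Pi\vec x{:}|\vec A|.\,\phi~\vec x\to\type\\
c:A &\mapsto& c:|A|,\quad c^*:\SB A_{\ge0}(c)\\
x^m:A &\mapsto& x:|A|,\quad x^*:\SB A_{\ge m}(x)\\
\Ab^m:\alpha &\mapsto& \Ab:\alpha,\quad\Ab^*:\Lit_m(\Ab)
\end{array}
\]
The starred symbols stand for tuples of new identifiers. By induction
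on $A$, evidence types are well-formed, commute with substitution, and
respect equality of $P$ and of the indices of $A$.

\subsection{Soundness}

Let $\Omega$ be a \DN{} context $\Gamma$ equipped with marks. It is
\emph{$0$-admissible} if all marks are $0$. It is
\emph{$1$-admissible} if at most one name has mark $1$ and every
variable preceding such a name has mark $0$. Thus $0$-admissibility
implies $1$-admissibility. We define tuples of evidence by recursion
on objects:
\[
\begin{array}{rcl}
\ev^\Omega_\ell(h) &=& \text{the part of $h^*$ of type $\SB A_\ell(h)$,
   for a head $h:A$}\\[2pt]
\ev^\Omega_\ell(\lambda x{:}A.M) &=&
   \lambda x.\lambda x^*.\ \ev^{\Omega,x^\ell:A}_\ell(M)\\[2pt]
\ev^\Omega_\ell(M~N) &=&
   \ev^\Omega_\ell(M)~|N|~\ev^\Omega_{\ge\ell}(N)\\[2pt]
\ev^\Omega_\ell(\ab{\Ab{:}\alpha}M) &=&
   \bigl(\lambda\Ab.\lambda\Ab^*.\
   \ev^{\Omega,\Ab^m:\alpha}_{\ell+m}(M)\bigr)_{m\le1-\ell}\\[2pt]
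\ev^\Omega_\ell(M@\Aa) &=&
   \bigl(\ev^{\Omega\backslash\Aa}_{\ell-m}(M)\bigr)_m~\Aa~\Aa^*,
   \quad\text{where } m=\Omega(\Aa)
\end{array}
\]
In the last clause the outer subscript selects block $m$.

\begin{thm}[Soundness]\label{thm:sound}
If $\Gamma\vdash M:A$ and $\Omega$ is an $\ell$-admissible marking of
$\Gamma$, then $\Omega^*\vdash\ev_\ell^\Omega(M):\SB A_\ell(|M|)$.
\end{thm}
\begin{proof}
By induction on the typing derivation, for all $\ell$ and $\Omega$.
\begin{itemize}
\item For a head $h$ we have $\Omega(h)\le\ell$, so $h^*$ has the
required part.
\item For a $\lambda$-abstraction, $\Omega,x^\ell{:}A$ is
$\ell$-admissible. We apply the induction hypothesis and
$\beta$-conversion in the index.
\item For an application, $\Omega$ is $m$-admissible for every
$m\ge\ell$. So induction supplies all the evidence required of the
argument.
\item For a name-abstraction, $\Omega,\Ab^0{:}\alpha$ is
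$\ell$-admissible. Block $1$ occurs only when $\ell=0$. All marks in
$\Omega$ are then $0$, so $\Omega,\Ab^1{:}\alpha$ is $1$-admissible.
\item For $M@\Aa$ with $\Omega(\Aa)=0$, the context
$\Omega\backslash\Aa$ is $\ell$-admissible. If $\Omega(\Aa)=1$, then
$\ell=1$. In that case $\Omega\backslash\Aa$ contains only other names
and variables preceding $\Aa$, so it is $0$-admissible. In both cases
we apply the induction hypothesis at level $\ell-\Omega(\Aa)$, weaken
to $\Omega^*$, and instantiate block $\Omega(\Aa)$ with $\Aa$ and
$\Aa^*$.
\item For conversion, the two types have the same skeleton and equal
erasures, so their evidence types are equal.\qedhere
\end{itemize}
\end{proof}

\subsection{Completeness}

We now show that an LF object that has evidence comes from a \DN{}
object, and that its evidence is unique. First, the new declarations
add no objects at the old types.

\begin{lem}[Subordination]\label{lem:sub}
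Let $T$ be an LF type over $|\Sigma|$ and $|\Omega|$. A canonical
object of type $T$ over $\Sigma^*$ and $\Omega^*$ is already
well-formed over $|\Sigma|$ and $|\Omega|$.
\end{lem}
\begin{proof}
By induction on the object. The annotation of an abstraction is the
canonical form of the domain of $T$, and induction applies to its
body. At an atomic type the head cannot be starred, since the type of
a starred identifier ends in a new type constant. So the type of the
head is over $|\Sigma|$ and $|\Omega|$, and induction applies to its
arguments from left to right.
\end{proof}

Let $P$ be canonical with $|\Omega|\vdash P:|A|$. Its \emph{reading}
$P^\natural$ drops the annotations and follows the skeletons of $A$
and of the heads. An abstraction at a $\new$-type is written
$\ab\Ab E$, and its bound identifier counts as a name. An application
at a $\new$-type is written $E@F$. At this stage $F$ need not be a
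name. For an assignment $\mu$ of marks, we define when a reading is
\emph{safe at level $\ell$}:
\[
\begin{array}{lcl}
\mu\models_\ell h &\iff& \mu(h)\le\ell\\
\mu\models_\ell\lambda x.E &\iff& \mu[x\mapsto\ell]\models_\ell E\\
\mu\models_\ell E~F &\iff& \mu\models_\ell E\text{ and }
   \mu\models_m F\text{ for all }m\ge\ell\\
\mu\models_\ell\ab\Ab E &\iff& \mu[\Ab\mapsto m]\models_{\ell+m}E
   \text{ for all }m\le1-\ell\\
\mu\models_\ell E@F &\iff& F\text{ is a name, }\mu(F)\le\ell
   \text{ and }\mu\models_{\ell-\mu(F)}E
\end{array}
\]

\begin{lem}[Uniqueness and safety]\label{lem:uniq}
Let $\Omega$ be any marked context, $A$ a flagged type, and
$|\Omega|\vdash P:|A|$ a canonical object. Each type in
$\SB A_\ell(P)$ has at most one inhabitant in $\Omega^*$, up to
equality. If all of them are inhabited, then
$\Omega\models_\ell P^\natural$.
\end{lem}
\begin{proof}
By induction on $P$, for all $\Omega$, $A$ and $\ell$. It suffices to
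consider canonical inhabitants.

If $A=\Pi x{:}B.C$, then $P=\lambda x.P'$. The canonical inhabitants
of the components of $\SB A_\ell(P)$ are the abstractions of those of
$\SB C_\ell(P')$ in $(\Omega,x^\ell{:}B)^*$. Both claims follow by
induction. If $A=\new\Ab{:}\alpha.C$, the same argument applies to
each block $m$, with context $\Omega,\Ab^m{:}\alpha$ and level
$\ell+m$.

Suppose $A$ is atomic, so that $P=h~P_1\cdots P_k$. There is a single
evidence type, it is atomic, and its last index is $P$. The head of a
canonical inhabitant must be a component of $g^*$ for some head $g$.
Let the type of $g$ begin with $j$ binders $x_i{:}B_i$, each a $\Pi$
or a $\new$, followed by an atomic type. Unfolding the definition
shows that the relevant components of $g^*$ are indexed by the
sequences
\[
\Omega(g)\le\ell_0\le\ell_1\le\dots\le\ell_j\le1
\]
in which $\ell_i=\ell_{i-1}$ whenever the $i$th binder is a $\Pi$. The
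component for such a sequence has type
\[
\Pi x_1.\,L_1\to\dots\to\Pi x_j.\,L_j\to
\psi^{\ell_j}\cdots(g~x_1\cdots x_j).
\]
Here $\psi$ is a type constant or name type. The list $L_i$ is
$\SB{B_i}_{\ge\ell_i}(x_i)$ at a $\Pi$, and
$\Lit_{\ell_i-\ell_{i-1}}(x_i)$ at a $\new$.

Compare the instantiated result type with the required one. Since
canonical forms are unique, $g=h$, $j=k$, each $x_i$ is instantiated
by $P_i$, and $\ell_k=\ell$.

The only identifiers whose types end in some $\lit^m_\alpha$ are the
hypotheses $\lit^m_\alpha~\Ab$ for the names $\Ab^m{:}\alpha$ of
$\Omega$. At a $\new$-position, therefore, $P_i$ is a name,
$\ell_i-\ell_{i-1}=\Omega(P_i)$, and the $\lit$ argument is uniquely
determined. Working backwards from $\ell_k=\ell$, we find that $P$ and
$\Omega$ determine the whole sequence, and so determine the component
of $h^*$. Every remaining argument inhabits an evidence type for some
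$P_i$ at the flagged type $B_i[P_1/x_1,\dots,P_{i-1}/x_{i-1}]$. These
arguments are unique by induction, which proves uniqueness.

Finally, if an inhabitant exists, then
$\Omega\models_{\ell_i}(h~P_1\cdots P_i)^\natural$ for $i=0,\dots,k$.
For $i=0$ this says $\Omega(h)\le\ell_0$. At a $\Pi$-position the step
follows from the induction hypothesis for $P_i$. At a $\new$-position
it follows from $\ell_i-\ell_{i-1}=\Omega(P_i)$.
\end{proof}

A reading $E$ is \emph{separated in $\Gamma$} if its free variables
and names are declared in $\Gamma$ and, in each subexpression $E'@F$:
\begin{itemize}
\item $F$ is a name $\Aa$; and
\item neither $\Aa$ nor any variable declared after $\Aa$ is free in
$E'$.
\end{itemize}
Here the binders of $E$ that enclose the subexpression count as
declarations extending $\Gamma$. If $E'@\Aa$ is separated in $\Gamma$,
then $E'$ is separated in $\Gamma\backslash\Aa$: its free identifiers
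survive the restriction, and their order is unchanged.

\begin{lem}[Safety implies separation]\label{lem:sep}
Let $\Gamma$ contain no names and declare the free identifiers of $E$.
If $E$ is safe at level $0$ when all marks are $0$, then $E$ is
separated in $\Gamma$.
\end{lem}
\begin{proof}
An induction on expressions shows:
\begin{equation}\label{eq:zero}
\text{if $\mu\models_0E'$, then every free identifier of $E'$ has mark
$0$.}
\end{equation}
By always choosing $m=0$ in the clauses for safety, we also see that
every subexpression of $E$ is safe at level $0$ with all marks $0$. In
particular, the right side of every concretion is a name.

Consider an occurrence of $E'@\Aa$, taking all bound identifiers to be
distinct. Since $\Gamma$ has no names, this occurrence lies within
some $\ab\Aa E_0$. Choosing $m=1$ at that binder shows that $E_0$ is
safe at level $1$, with $\Aa$ as the only identifier marked $1$.

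Now descend from $E_0$ towards the occurrence, and stop at the first
subexpression of the form $E''@\Aa$. Along the way the level remains
$1$, new variables receive mark $1$, and new names receive mark $0$.
At the stopping point $E''$ is safe at level $0$. By~\eqref{eq:zero},
neither $\Aa$ nor any variable bound since $\Aa$ is free in $E''$. As
$\Aa$ is not free in $E''$, the chosen occurrence is not inside $E''$.
It is therefore $E''@\Aa$ itself.
\end{proof}

\begin{lem}[Lifting]\label{lem:lift}
Let $\Gamma$ be a \DN{} context and $\Theta$ an LF context containing
$|\Gamma|$. Consider LF objects whose free identifiers lie in $\Gamma$
and whose readings are separated in $\Gamma$.
\begin{enumerate}
\item If $\Gamma\vdash A:\type$ and such an object $P$ is canonical
with $\Theta\vdash P:|A|$, then there is $M$ with $\Gamma\vdash M:A$
and $\Theta\vdash|M|=P:|A|$.
\item If such an object $R=h~P_1\cdots P_k$ is well-formed in $\Theta$
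and has canonical arguments, then there are $M$ and $B$ with
$\Gamma\vdash M:B$ and $\Theta\vdash|M|=R:|B|$. Moreover, $B^-$ is
what remains of the skeleton of $h$ after $k$ arguments.
\end{enumerate}
\end{lem}
\begin{proof}
By induction on the size of the object, proving (2) before (1). For
(2) there are three cases.
\begin{itemize}
\item If $k=0$, take $h$ with its declared type.
\item Suppose $R=R'~P_k$ is read as an application. Induction gives
$\Gamma\vdash M':B'$ for $R'$, and the skeleton forces
$B'=\Pi x{:}B_1.B_2$. By validity, $\Gamma\vdash B_1:\type$. By
inversion, uniqueness of types and injectivity in LF,
$\Theta\vdash P_k:|B_1|$. Part (1) gives $\Gamma\vdash N:B_1$ with
$|N|=P_k$. Take $M'~N:B_2[N/x]$.
\item Suppose $R=R'~\Aa$ is read as a concretion. The reading of $R'$
is separated in $\Gamma\backslash\Aa$. Induction in that context, with
the same $\Theta$, gives
$\Gamma\backslash\Aa\vdash M':\new\Ab{:}\alpha.B_2$. The LF typing of
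$R$ shows that $\Aa$ has type $\alpha$. Take $M'@\Aa:B_2[\Aa/\Ab]$.
\end{itemize}
For (1), suppose $A$ is $\Pi x{:}A_1.A_2$ or $\new\Ab{:}\alpha.A_2$.
Then $P$ is an abstraction. We apply the induction hypothesis to its
body in $\Gamma,x{:}A_1$ or $\Gamma\#\Ab{:}\alpha$, and abstract the
result.

If $A$ is atomic, (2) gives $\Gamma\vdash M:B$ with $|M|=P$.
Uniqueness of LF types gives $|B|=|A|$. Hence $B$ is atomic with the
same type constant or name type as $A$, and $B^-=A^-$. By
Lemma~\ref{lem:erase}(2), $\Gamma\vdash B=A:\type$, and conversion
gives $\Gamma\vdash M:A$.
\end{proof}

\subsection{Fullness, faithfulness and substitution}

Let $\Gamma$ be \emph{name-free}, meaning that it declares only
variables. Their types may still mention name types and $\new$. Write
$\Gamma^*$ for its translation with all marks $0$, and put
\[
A^*=\bigl(x{:}|A|,\ x^*{:}\SB A_{\ge0}(x)\bigr),\qquad
M^*=\bigl(|M|,\ \ev_{\ge0}(M)\bigr).
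\]
An \emph{instance} of the telescope $A^*$ is an LF object $P:|A|$
together with a tuple inhabiting $\SB A_{\ge0}(P)$. Substitutions are
translated componentwise.

\begin{thm}[Embedding]\label{thm:main}
Let $\Sigma$ be any \DN{} signature, $\Gamma$ a name-free context, and
$\Gamma\vdash A:\type$. In LF over $\Sigma^*$ the following hold.
\begin{enumerate}
\item If $\Gamma\vdash M:A$, then $M^*$ is an instance of $A^*$ in
$\Gamma^*$.
\item If $\Gamma\vdash M,N:A$, then $M=N$ if and only if $M^*=N^*$.
\item Every instance of $A^*$ in $\Gamma^*$ is equal to $M^*$ for some
$\Gamma\vdash M:A$.
\item If $\Gamma'$ is name-free, $\Gamma'\vdash\theta:\Gamma$ and
$\Gamma\vdash M:A$, then $(A[\theta])^*=A^*[\theta^*]$ and
$(M[\theta])^*=M^*[\theta^*]$.
\end{enumerate}
Consequently $(-)^*$ is a full and faithful functor from name-free
\DN{} contexts to LF contexts, with substitutions up to equality as
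morphisms.
\end{thm}
\begin{proof}
Part (1) is Lemma~\ref{lem:erase}(1) and Theorem~\ref{thm:sound}. By
Lemmas~\ref{lem:sub} and~\ref{lem:uniq}, two instances of $A^*$ with
equal first components are equal. Together with
Lemma~\ref{lem:erase}, this gives (2).

For (3), let $P$ be the canonical form of the first component. By
Lemma~\ref{lem:sub}, $|\Gamma|\vdash P:|A|$ over $|\Sigma|$. Its
reading is safe at level $0$ by Lemma~\ref{lem:uniq}, and hence
separated by Lemma~\ref{lem:sep}. Lemma~\ref{lem:lift} gives
$\Gamma\vdash M:A$ with $|M|=P$. So $M^*$ and the given instance have
equal first components.

The first equation of (4) holds because erasure and evidence types
commute with substitution. The two sides of the second are then
instances of the same telescope with the same first component.

Identity substitutions are preserved by definition, and composition by
(4). Fullness and faithfulness follow from (2)--(4) by induction on
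the length of the context being instantiated.
\end{proof}

The assumption on $\Gamma$ loses no judgments. By $\beta$ and
extensionality, $M\mapsto\ab{\Aa{:}\alpha}M$ is a bijection, up to
equality, between objects of type $B$ in $\Gamma\#\Aa{:}\alpha$ and
objects of type $\new\Aa{:}\alpha.B$ in $\Gamma$. The same is true of
$\lambda$ and $\Pi$. For an arbitrary context $\Gamma$, let
$\forall\Gamma.A$ be the closed type that binds its variables by $\Pi$
and its names by $\new$.

\begin{cor}[Arbitrary contexts]\label{cor:open}
If $\Gamma\vdash A:\type$, then the objects of type $A$ in $\Gamma$
are in bijection, up to equality, with the closed LF instances of
$(\forall\Gamma.A)^*$.
\end{cor}

\section{Adequacy}\label{sec:adeq}

An adequacy theorem identifies the terms or derivations of an object
language with the canonical forms of a type. Composing with
Corollary~\ref{cor:open} turns any such theorem for \DN{} into one for
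LF telescopes. No further argument about the object language is
needed.

For example, let $t$ and $u$ be lambda-terms whose free variables are
among $\Aa_1,\dots,\Aa_n$. Cheney~\cite[Section~5]{cheney} shows that
they are not alpha-equivalent exactly when
$\mathit{neq}~\ulcorner t\urcorner~\ulcorner u\urcorner$ is inhabited
in the context of these names. This is therefore also the condition
for
\[
(\new\Aa_1\cdots\new\Aa_n.\
 \mathit{neq}~\ulcorner t\urcorner~\ulcorner u\urcorner)^*
\]
to have an LF instance. An instance consists of one erased derivation
and $n+2$ uniquely determined certificates. One certificate watches
each $\Aa_i$, and two watch none of them.

If a single LF type is preferred to a closed telescope $A^*$, we can
declare a new type constant with one constructor taking the components
of $A^*$. Its canonical inhabitants correspond to the canonical
instances of $A^*$.

Equations with unknowns transfer in the same way, at all orders and
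with dependent types.

\begin{cor}[Unification]
Let $\Gamma$ and $\Delta$ be name-free, and let $\Delta\vdash M,N:A$.
Then $\theta\mapsto\theta^*$ is a bijection, up to equality, from the
substitutions $\Gamma\vdash\theta:\Delta$ with $M[\theta]=N[\theta]$
to the LF substitutions $\Gamma^*\vdash\vartheta:\Delta^*$ with
$|M|[\vartheta]=|N|[\vartheta]$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} gives the bijection on all substitutions. We
have $|M|[\theta^*]=|M[\theta]|$, and likewise for $N$, so
Lemma~\ref{lem:erase} shows that solutions correspond to solutions.
\end{proof}

\section{Simple types}\label{sec:simple}

The embedding uses dependent types even when its source does not. We
now study the \emph{simple fragment}, namely \DN{} over the signature
\[
o:\type,\qquad\alpha:\mathrm{name},\qquad\true,\false:o.
\]
This is a form of the calculus of~\cite{sntt}. All the types that we
construct are built from $o$, $\to$ and $\ab\alpha$.

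Let $S$ range over contexts containing only names. Closed objects
$M,M':\tau$ are \emph{observationally equivalent} if
$t[M/x]=t[M'/x]$ whenever $x{:}\tau\#S\vdash t:o$. Equivalently,
$C~M=C~M'$ for all closed $C:\tau\to\ab\alpha\cdots\ab\alpha o$.
Without names, this is the usual notion for the simply-typed
lambda-calculus. We will show:

\begin{thm}[Undecidability]\label{thm:undec}
Observational equivalence in the simple fragment is undecidable.
\end{thm}

\subsection{Scripts}

Consider a finite alphabet containing distinct letters $\mathbf0$ and
$\mathbf1$, and string rewriting rules
$\mathtt l_i\mathtt r_i\Rightarrow\mathtt l'_i\mathtt r'_i$ for
$1\le i\le n$, each side having two letters. It is undecidable whether
$\mathbf0^{m+1}\Rightarrow^*\mathbf1^{m+1}$ for some $m\ge0$
(\cite{urz}; for this formulation see~\cite[Section~2]{dud}).

A \emph{script} is a word made of letters $\pos$ and $(i,j)$, where
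$1\le i\le n$, $j\ge1$, and each $(i,j)$ is preceded by at least $j$
occurrences of $\pos$. The letter $\pos$ introduces a position, and
$(i,j)$ applies rule $i$ at position $j$. An \emph{$m$-script} is a
word $w$ such that $\pos^mw$ is a script.

A \emph{coloring} is a function $\chi$ from the positive integers to
$\mathcal C=\{\mathsf L,\mathsf R,\mathsf O\}$. For an $m$-script $w$,
the word $w^\chi$ replaces the $j$th $\pos$ by $\chi(m+j)$ and each
$(i,j)$ by $(i,\chi(j))$. It is a word over the finite alphabet
$\Lambda=\mathcal C\cup(\{1,\dots,n\}\times\mathcal C)$.

\begin{lem}[Scripts]\label{lem:scripts}
From the rules one can compute a regular language
$G\subseteq\Lambda^*$ with the following property. Call a script $w$
\emph{good} if $w^\chi\in G$ for all $\chi$. Then a good script exists
if and only if $\mathbf0^{m+1}\Rightarrow^*\mathbf1^{m+1}$ for some
$m$.
\end{lem}
\begin{proof}
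Number the cells of a word $0,\dots,m$, and let position $j$ cover
cells $j-1$ and $j$. For a cell $d$, let $\chi_d$ give position $d+1$
the color $\mathsf L$, position $d$ the color $\mathsf R$ (if $d>0$),
and all others the color $\mathsf O$. As $m$ and $d$ vary, the words
$\chi_d(1)\cdots\chi_d(m)$ form the regular set
\[
\mathcal P=\varepsilon+\mathsf L\mathsf O^*
 +\mathsf O^*\mathsf R\mathsf L\mathsf O^*+\mathsf O^*\mathsf R .
\]
Let pairs act partially on letters. The pair $(i,\mathsf L)$ takes
$\mathtt l_i$ to $\mathtt l'_i$, the pair $(i,\mathsf R)$ takes
$\mathtt r_i$ to $\mathtt r'_i$, and both are undefined elsewhere. The
pair $(i,\mathsf O)$ is the identity. A word of pairs is \emph{legal}
if, read from left to right, it takes $\mathbf0$ to $\mathbf1$. Let
$G$ consist of the words $\gamma v$ such that
$\gamma\in\mathcal C^*$, $v$ is a word of pairs, and $v$ is legal
whenever $\gamma\in\mathcal P$. This language is effectively regular.

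A script is good exactly when it has the form
$\pos^m(i_1,j_1)\cdots(i_l,j_l)$ and, for each cell $d\le m$, its
pairs colored by $\chi_d$ form a legal word. This says that all cells
start at $\mathbf0$ and end at $\mathbf1$, and that each step $(i,j)$
changes cells $j-1,j$ from $\mathtt l_i\mathtt r_i$ to
$\mathtt l'_i\mathtt r'_i$ and leaves the rest alone. Such scripts are
precisely the required rewriting sequences.
\end{proof}

Fix a deterministic automaton for the reversal of $G$, with states
$Q$, initial state $q_0$, accepting states $Q_+$, and transitions
$\delta_\xi:Q\to Q$ for $\xi\in\Lambda$. Put
$\delta(\xi_1\cdots\xi_l)=\delta_{\xi_1}(\cdots\delta_{\xi_l}(q_0))$.
Then $v\in G$ if and only if $\delta(v)\in Q_+$.

\subsection{Tests}

Using exponents for curried arguments, define
\[
\begin{array}{c}
\iota=o\to o,\qquad D=\ab\alpha(\iota^Q\to\ab\alpha\iota),\qquad
U=D\to D,\\[2pt]
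\sigma=((U^n\to D)\to D)\to D\to D .
\end{array}
\]
With $\vec k=(k_q)_{q\in Q}$, we abbreviate
\[
[t]=\ab\Ab\lambda\vec k.\ab\Aa\lambda u.\,t,\qquad
d\{\vec K\}=((d@\Ab)~\vec K)@\Aa .
\]
If $\Gamma\vdash d:D$ and $\Gamma,\vec k\vdash K_q:\iota$ for all $q$,
then $d\{\vec K\}$ has type $\iota$ in $\Gamma\#\Ab,\vec k\#\Aa,u$.
Also $[t]\{\vec K\}~v=t[\vec K/\vec k,v/u]$. We write
$\vec K\circ\delta_\xi$ for the tuple whose $q$th entry is
$K_{\delta_\xi(q)}$.

An $m$-script $w$ is represented by an object $N_w:D$. Its free
variables are $r:(U^n\to D)\to D$, $e:D$, and $n$-tuples
$\vec p^{\,1},\dots,\vec p^{\,m}$ of variables of type $U$:
\[
N_\varepsilon=e,\qquad N_{(i,j)w}=p^j_i~N_w,\qquad
N_{\pos\,w}=r~(\lambda\vec p^{\,m+1}.N_w).
\]
A script $w$ thus gives a closed object
$X_w=\lambda r.\lambda e.N_w:\sigma$.

We test an object $S\vdash X:\sigma$ using two further variables
$y,z:o$. Put $I=\lambda u.u$, $Y=\lambda u.y$ and $Z=\lambda u.z$.
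There is one test for each $s\in Q\cup\{\star,\main\}$, of the form
\[
S,y,z\#\Ab\#\Aa\ \vdash\ t_s(X)=(X~r_s~e_s)\{\vec K_s\}~v_s\ :\ o .
\]
We say that $X$ \emph{passes} the test if $t_s(X)=y$.

\paragraph{The main test}
This test runs the automaton on all colorings. For $\xi\in\Lambda$ and
$c\in\mathcal C$, put
\[
f_\xi=\lambda d.[\,d\{\vec k\circ\delta_\xi\}~u\,],\qquad
\vec f_c=(f_{(1,c)},\dots,f_{(n,c)}),\qquad
J_c=(h~\vec f_c)\{\vec k\circ\delta_c\},
\]
\[
r_\main=\lambda h.[\,J_{\mathsf L}(J_{\mathsf R}(J_{\mathsf O}~u))\,],
\qquad e_\main=[\,k_{q_0}~u\,],\qquad v_\main=y .
\]
The $q$th entry of $\vec K_\main$ is $I$ if $q\in Q_+$ and $Z$
otherwise.

\paragraph{The shape tests}
For $q\in Q$, let $E_q(K)$ be the tuple with $K$ in entry $q$ and $Z$
elsewhere. Let $\vec Z$ have $Z$ in every entry. Put
\[
\begin{array}{lll}
g_\star=\lambda d.[\,d\{\vec Z\}~z\,], & e_\star=[\,y\,],
  & \vec K_\star=\vec Z,\\[2pt]
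g_q=\lambda d.[\,d\{E_q(k_q)\}~z\,], & e_q=[\,k_q~z\,],
  & \vec K_q=E_q(Y).
\end{array}
\]
For $s\in Q\cup\{\star\}$, let $r_s=\lambda h.\,g_s~(h~g_s\cdots g_s)$
and $v_s=z$.

\begin{lem}[Good scripts pass]\label{lem:pass}
If $w$ is a good script, then $X_w$ passes every test.
\end{lem}
\begin{proof}
For the main test, fix a coloring $\chi_0$. Substitute $r_\main$ for
$r$, $e_\main$ for $e$, and $\vec f_{\chi_0(j)}$ for $\vec p^{\,j}$.
We claim that, for every $m$-script $w$ and every tuple $\vec K$ of
$I$'s and $Z$'s, the object $N_w\{\vec K\}$ is a composite of entries
$K_{\delta(w^\chi)}$, where each $\chi$ agrees with $\chi_0$ on
$1,\dots,m$. This follows by induction on $w$ from the equations
$e_\main\{\vec K\}=K_{q_0}$ and
$(f_\xi~d)\{\vec K\}=d\{\vec K\circ\delta_\xi\}$, and the
corresponding threefold composite for $r_\main$. For a good script and
$\vec K=\vec K_\main$, every factor is $I$.

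For a shape test $s$, substitute $r_s$ for $r$, $e_s$ for $e$, and
$g_s$ for every $p^j_i$. We have $e_s\{\vec K_s\}~z=y$ and
$(g_s~d)\{\vec K_s\}~z=d\{\vec K_s\}~z$. Induction on $w$ gives
$N_w\{\vec K_s\}~z=y$.
\end{proof}

\subsection{Recovering a script}

The type $\sigma$ has many inhabitants other than the $X_w$. The next
lemma, which is where freshness is used, limits what they can do. Let
$\Xi_m$ be the context $S,r,e,\vec p^{\,1},\dots,\vec p^{\,m}$.

\begin{lem}[Canonical forms at $D$]\label{lem:shape}
A canonical object $\Xi_m\vdash N:D$ has the form
$[\,F_1(\cdots(F_l~v))\,]$ with $l\ge0$ and
$v\in\{u,\true,\false\}$. Each $F_i$ is either some $k_q$ or a
\emph{call} $((H@\Ac)~\vec T)@\Ac'$, where:
\begin{enumerate}
\item $\{\Ac,\Ac'\}=\{\Aa,\Ab\}$;
\item $H$ is $e$, or $p^j_i~N'$ with $\Xi_m\vdash N':D$, or
$r~(\lambda\vec p^{\,m+1}.N')$ with $\Xi_{m+1}\vdash N':D$, and $N'$
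is canonical;
\item each $T_q$ is $\lambda u'.k_{q_1}(\cdots(k_{q_j}~v'))$ with
$j\ge0$ and $v'\in\{u',\true,\false\}$, where the $k$'s are those
bound by the outer brackets of $N$.
\end{enumerate}
\end{lem}
\begin{proof}
The body of $N$ has type $o$ in $\Xi_m\#\Ab,\vec k\#\Aa,u$. Its head
is $u$, a constant, some $k_q$, or a variable of $\Xi_m$. In the last
two cases its final argument is again of type $o$ in the same context,
and we repeat the analysis on that argument.

A variable of $\Xi_m$ reaches type $o$ only after two concretions. By
the concretion rule, these use distinct names declared after that
variable, so they use $\Aa$ and $\Ab$. Restricting by both, in either
order, leaves $\Xi_m$. This gives (1) and (2).

The objects $T_q$ are typed after the restriction by $\Ac'$, hence in
$\Xi_m\#\Ab,\vec k$ or in $\Xi_m\#\Aa$. These contexts lack $u$, and
have only one name after the variables of $\Xi_m$. So those variables
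cannot occur as heads in $T_q$, which gives (3).
\end{proof}

We define inductively when $N$ \emph{follows} an $m$-script. In every
case $F_1$ must exist and be a call. If its $H$ is $e$, then $N$
follows $\varepsilon$. If $H$ is $p^j_i~N'$ or
$r~(\lambda\vec p^{\,m+1}.N')$, and $N'$ follows $w$, then $N$ follows
$(i,j)w$ or $\pos\,w$ respectively. The tuples $\vec T$ of these
successive first calls are the \emph{tables} of $N$.

\begin{lem}[Passing objects follow good scripts]\label{lem:recover}
If $S\vdash X:\sigma$ passes every test, then a good script exists.
\end{lem}
\begin{proof}
We may assume $X=\lambda r.\lambda e.N$ is canonical. Interpret erased
objects in sets, taking $o$ to be $\{\bot,\top\}$ and $\alpha$ to be a
singleton. Let $y$ denote $\top$, and let $z$, $\true$ and $\false$
denote $\bot$. Equal objects have the same value, by
Lemma~\ref{lem:erase}(1). An object of type $D$ denotes a function
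$\iota^Q\to\iota$, and a call denotes $H(\vec T)$ whatever the order
of its two names. We use $I,Y,Z$ also for the corresponding functions.

\emph{Step 1: $N$ follows a script.}
Interpret $r$, $e$ and the $p^j_i$ by $r_\star$, $e_\star$ and
$g_\star$. We show by induction that any canonical $N$ with
$N(\vec Z)(\bot)=\top$ follows an $m$-script. If its body were $u$, a
constant, or headed by some $k_q$, the value would be $\bot$. So $F_1$
is a call. If $H=e$ we are done. Otherwise the value of the body is
$N'(\vec Z)(\bot)$, and induction applies to $N'$. Since $X$ passes
test $\star$, the original $N$ follows some script $w$.

\emph{Step 2: in every table of $N$, the entry $T_q$ contains $k_q$.}
Fix $q$, and interpret the free variables by $r_q$, $e_q$ and $g_q$.
We prove the following by induction along $w$: if
$\kappa\in\{I,Y,Z\}$ and $N(E_q(\kappa))(\bot)=\top$, then $\kappa=Y$
and $T_q$ contains $k_q$ in every table of $N$.

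Let $\kappa'$ be the value of $T_q$ in the first call when
$\vec k=E_q(\kappa)$. By Lemma~\ref{lem:shape}(3) it is a possibly
empty composite of copies of $\kappa$ and $Z$, so it lies in
$\{I,Y,Z\}$. If $H=e$, then $\kappa'(\bot)=\top$, so $\kappa'=Y$.
Otherwise $N'(E_q(\kappa'))(\bot)=\top$, and induction gives
$\kappa'=Y$ together with the claim for the remaining tables. A
composite of $I$'s and $Z$'s is never $Y$. Hence $\kappa=Y$ and $k_q$
occurs in $T_q$. Since $X$ passes test $q$, the hypothesis holds for
the original $N$ with $\kappa=Y$.

\emph{Step 3: $w$ is good.}
For a coloring $\chi_0$, interpret the free variables by $r_\main$,
$e_\main$ and $\vec f_{\chi_0(j)}$. By induction using
Lemma~\ref{lem:shape}, every canonical object of type $D$ maps
$\{I,Z\}^Q$ into $\{I,Z\}$, for every $\chi_0$. Indeed, bodies, table
entries and the operations of the main test only select and compose
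such functions, and a final constant acts as $Z$. A composite of
members of $\{I,Z\}$ is $I$ only if every factor is $I$.

We prove the following by induction along $w$. If $N$ follows the
$m$-script $w$, its tables are as in Step~2, and $N(\vec\kappa)=I$
with $\vec\kappa\in\{I,Z\}^Q$, then $\kappa_{\delta(w^\chi)}=I$ for
every $\chi$ that agrees with $\chi_0$ on $1,\dots,m$.

Let $\vec\kappa'$ be the value of the first table. The first call is a
factor of $N(\vec\kappa)$, so $H(\vec\kappa')=I$. By Step~2,
$\kappa'_q=I$ implies $\kappa_q=I$. It therefore suffices to show that
$\kappa'_{\delta(w^\chi)}=I$.
\begin{itemize}
\item If $w=\varepsilon$, then $H(\vec\kappa')=\kappa'_{q_0}$.
\item If $w=(i,j)w'$, put $\xi=(i,\chi(j))$. Then
$N'(\vec\kappa'\circ\delta_\xi)=I$. Induction shows that the entry of
$\vec\kappa'$ at $\delta_\xi(\delta(w'^\chi))=\delta(w^\chi)$ is $I$.
\item If $w=\pos\,w'$, then all three factors produced by $r_\main$
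are $I$. The factor for $c=\chi(m+1)$ is
$N'(\vec\kappa'\circ\delta_c)$, with $\vec p^{\,m+1}$ interpreted by
$\vec f_c$. We conclude by induction as in the previous case.
\end{itemize}
Since $X$ passes the main test, $N(\vec K_\main)(\top)=\top$, and so
$N(\vec K_\main)=I$. Hence $\delta(w^\chi)\in Q_+$ for every $\chi$.
\end{proof}

\subsection{Undecidability and non-embeddability}

We combine the tests $s_1,\dots,s_l$ into a single object. In the
context $X{:}\sigma,y,z$, let
$C_i=\lambda y.\ab\Ab\ab\Aa\,t_{s_i}(X)$, and define
\[
W_{l+1}=y,\qquad W_i=((C_i~W_{i+1})@\Ab_i)@\Aa_i,
\]
\[
M=\lambda X.\lambda y.\lambda z.
  \ab{\Ab_1}\ab{\Aa_1}\cdots\ab{\Ab_l}\ab{\Aa_l}W_1 .
\]
The free names of $W_{i+1}$ have indices greater than $i$, and all
three variables precede all the names. So $M$ has type
$\sigma\to\rho$, where $\rho=o\to o\to\ab\alpha^{2l}o$.

Let $S\vdash X:\sigma$. The canonical form of each $t_s(X)$ is one of
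$y,z,\true,\false$. Hence $W_1=y$ if $X$ passes every test, and
otherwise $W_1$ is equal to $z$, $\true$ or $\false$. Write $V$ for
the inhabitant $\lambda y.\lambda z.\ab{\Ab_1}\cdots\ab{\Aa_l}y$ of
$\rho$. We have shown that
\begin{equation}\label{eq:all}
M~X=V\quad\text{if and only if}\quad X\text{ passes every test.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $M'=\lambda X.\lambda y.\lambda z.\,M~X~z~z$. By
Lemma~\ref{lem:scripts}, it suffices to show that $M$ and $M'$ are
observationally equivalent exactly when there is no good script.

If $w$ is good, apply both objects to $X_w$, $\true$ and $\false$, and
then to $2l$ distinct names. By Lemma~\ref{lem:pass}, the results are
$\true$ and $\false$ respectively.

Suppose there is no good script. By Lemma~\ref{lem:recover}, every
$S\vdash X:\sigma$ fails some test. The canonical form of $M~X$ then
ignores its first argument, so
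\begin{equation}\label{eq:agree}
M~X=M'~X\quad\text{for all $S$ and all }S\vdash X:\sigma .
\end{equation}
We finish by the usual argument for a context lemma. Given
$x{:}\sigma\to\rho\,\#S\vdash t:o$, we prove $t[M/x]=t[M'/x]$ by
induction on the length of the weak head reduction of $t[M/x]$. This
length is finite, because each step erases to a $\beta$-step of the
simply-typed lambda-calculus.
\begin{itemize}
\item If $t$ is a constant, there is nothing to prove.
\item If $t$ takes a weak head step to $t'$, then both substitution
instances take the corresponding step. Induction applies to $t'$.
\item Otherwise $t=(x~X~P~P')@\vec\Ac$. Replace just its head by $M$,
obtaining $t_0$. Then $t_0[M/x]$ is identical to $t[M/x]$, and $t_0$
takes a weak head step. The previous case gives $t[M/x]=t_0[M'/x]$.
Now $X[M'/x]$ is typed in a context of names, so
$t_0[M'/x]=t[M'/x]$ by~\eqref{eq:agree}.\qedhere
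\end{itemize}
\end{proof}

Let $\lambda^\to$ be the simply-typed lambda-calculus with one base
type $o$ and a finite set of at least two constants, all of type $o$.
Padovani~\cite{padovani} proved that observational equivalence in
$\lambda^\to$ is decidable, and that for each type one can compute a
finite set of closed terms representing all its equivalence classes.

By a \emph{full and faithful embedding} of the simple fragment in
$\lambda^\to$ we mean an assignment of:
\begin{itemize}
\item a finite list of types $\tau^\dagger$ to each type $\tau$;
\item a closed tuple $N^\dagger:\tau^\dagger$ to each closed $N:\tau$,
inducing a bijection on $\beta\eta$-classes; and
\item a closed tuple $F^\ddagger:\tau_1^\dagger\to\tau_2^\dagger$ to
each closed $F:\tau_1\to\tau_2$, such that
$(F~N)^\dagger=F^\ddagger~N^\dagger$.
\end{itemize}
Theorem~\ref{thm:main} provides these data in LF, with telescopes in
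place of lists and with $F^\ddagger$ obtained by abstracting
$(F~x)^*$.

\begin{cor}[Non-embeddability]\label{cor:sep}\hfill
\begin{enumerate}
\item No computable translation of closed objects of the simple
fragment to $\lambda^\to$ both preserves and reflects observational
equivalence.
\item The simple fragment has no computable full and faithful
embedding in $\lambda^\to$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (1) follows from Theorem~\ref{thm:undec} and Padovani's theorem.

For (2), suppose there is such an embedding. The type $\rho$ has four
closed inhabitants up to equality, and all types of $\lambda^\to$ are
inhabited. So each type in $\rho^\dagger$ has finitely many
inhabitants. If a type has a non-ground argument $x_i$, then any long
normal inhabitant $\lambda\vec x.t$ gives a larger one, obtained by
applying $x_i$ to constant functions returning $t$. Each type in
$\rho^\dagger$ is therefore of the form $o^j\to o$. At these types,
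two constants suffice to distinguish all $\beta\eta$-classes
observationally.

It follows that whether $M^\ddagger\vec X=V^\dagger$ depends only on
the observational classes of the components of
$\vec X:\sigma^\dagger$. Using Padovani's representatives, we can
decide whether such an $\vec X$ exists. By the properties of the
embedding, this decides whether $M~X=V$ for some closed $X$.
By~\eqref{eq:all} and Lemmas~\ref{lem:pass} and~\ref{lem:recover}, it
decides whether a good script exists. By Lemma~\ref{lem:scripts}, this
is impossible.
\end{proof}

\section{Comparison with related systems}\label{sec:comp}

\subsection{LF}
Cheney's obstruction~\cite[Section~7.1]{cheney} is that an LF proof
about two variables specializes to a proof about one variable used
twice. Theorem~\ref{thm:main} is consistent with this. The erased
proof can indeed be specialized. Its certificate that watches $\Aa$,
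however, assumes $\lit^1_\alpha~\Aa$ and $\lit^0_\alpha~\Ab$, and no
translated context supplies both hypotheses for a single name.

The cost of the embedding is that one nominal derivation becomes a
tuple of LF derivations. All but the first are computed from the
source object, so \DN{} remains a more concise notation for writing
specifications.

\subsection{Richer nominal type theories}
The systems of Sch\"opp and Stark~\cite{ss}, Pitts~\cite{pitts}, Pitts
et al.~\cite{pmd} and Van Muylder et al.~\cite{vnd} have further
operations, such as swapping, local names, or case analysis on names.
Our proof begins with an erasure that preserves equality, and we have
no such erasure for these operations. The same applies to the
recursion and comparison operators proposed
in~\cite[Section~6]{cheney}. Additional operations may also invalidate
Lemma~\ref{lem:shape}. We therefore claim neither theorem for these
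systems.

\section{Conclusions}\label{sec:concl}

The freshness discipline of \DN{} is captured exactly by a two-world
logical relation, and this gives a full and faithful embedding in LF.
Since \DN{} is also conservative over LF~\cite{cheney}, each of the
two frameworks can interpret the other. The corresponding embedding
does not exist between the simple fragment and $\lambda^\to$, because
name-abstraction alone makes observational equivalence undecidable.

Two questions remain. Corollary~\ref{cor:sep} concerns targets with
one base type, and we have not excluded a full and faithful embedding
that uses several. It would also be useful to know whether a similar
relation accounts for swapping, or for the general fresh function
types of bunched type theory.

\begin{thebibliography}{99}

\bibitem{ahmp} A.~Avron, F.~Honsell, I.~A. Mason, and R.~Pollack.
Using typed lambda calculus to implement formal systems on a machine.
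\emph{J. Automated Reasoning}, 9(3), 1992.

\bibitem{bjp} J.-P. Bernardy, P.~Jansson, and R.~Paterson. Proofs for
free: parametricity for dependent types. \emph{J. Functional
Programming}, 22(2), 2012.

\bibitem{sntt} J.~Cheney. A simple nominal type theory. \emph{ENTCS},
228, 2009.

\bibitem{cheney} J.~Cheney. A dependent nominal type theory.
\emph{Logical Methods in Computer Science}, 8(1:08), 2012.

\bibitem{crary08} K.~Crary. Explicit contexts in LF. \emph{ENTCS},
228, 2009.

\bibitem{crary10} K.~Crary. Higher-order representation of
substructural logics. In \emph{ICFP}, 2010.

\bibitem{dg} G.~Dowek and M.~J. Gabbay. PNL to HOL: from the logic of
nominal sets to the logic of higher-order functions.
\emph{Theoretical Computer Science}, 451, 2012.

\bibitem{dud} A.~Dudenhefner. Mechanized undecidability of
higher-order beta-matching (extended version). arXiv:2602.02091, 2026.

\bibitem{gp} M.~J. Gabbay and A.~M. Pitts. A new approach to abstract
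syntax with variable binding. \emph{Formal Aspects of Computing}, 13,
2002.

\bibitem{gacek} A.~Gacek. Relating nominal and higher-order abstract
syntax specifications. In \emph{PPDP}, 2010.

\bibitem{hhp} R.~Harper, F.~Honsell, and G.~Plotkin. A framework for
defining logics. \emph{J. ACM}, 40(1), 1993.

\bibitem{hp} R.~Harper and F.~Pfenning. On equivalence and canonical
forms in the LF type theory. \emph{ACM Trans. Computational Logic},
6(1), 2005.

\bibitem{lv} J.~Levy and M.~Villaret. Nominal unification from a
higher-order perspective. \emph{ACM Trans. Computational Logic},
13(2), 2012.

\bibitem{loader} R.~Loader. Higher order $\beta$ matching is
undecidable. \emph{Logic J. IGPL}, 11(1), 2003.

\bibitem{lp} W.~Lovas and F.~Pfenning. Refinement types for logical
frameworks and their interpretation as proof irrelevance.
\emph{Logical Methods in Computer Science}, 6(4), 2010.

\bibitem{msh} M.~Miculan, I.~Scagnetto, and F.~Honsell. Translating
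specifications from nominal logic to CIC with the theory of contexts.
In \emph{MERLIN}, 2005.

\bibitem{op} P.~W. O'Hearn and D.~J. Pym. The logic of bunched
implications. \emph{Bulletin of Symbolic Logic}, 5(2), 1999.

\bibitem{padovani} V.~Padovani. Decidability of all minimal models. In
\emph{TYPES '95}, LNCS 1158, 1996.

\bibitem{pitts} A.~M. Pitts. Structural recursion with locally scoped
names. \emph{J. Functional Programming}, 21(3), 2011.

\bibitem{pmd} A.~M. Pitts, J.~Matthiesen, and J.~Derikx. A dependent
type theory with abstractable names. \emph{ENTCS}, 312, 2015.

\bibitem{rs} F.~Rabe and K.~Sojakova. Logical relations for a logical
framework. \emph{ACM Trans. Computational Logic}, 14(4), 2013.

\bibitem{ss} U.~Sch\"opp and I.~Stark. A dependent type theory with
names and binding. In \emph{CSL}, 2004.

\bibitem{ucb} C.~Urban, J.~Cheney, and S.~Berghofer. Mechanizing the
metatheory of LF. \emph{ACM Trans. Computational Logic}, 12(2), 2011.

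\bibitem{urz} P.~Urzyczyn. Inhabitation of low-rank intersection
types. In \emph{TLCA}, 2009.

\bibitem{vnd} A.~Van Muylder, A.~Nuyts, and D.~Devriese. Nominal type
theory by nullary internal parametricity. In \emph{TYPES 2025}, LIPIcs
384, 2026.

\end{thebibliography}

\end{document}
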